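\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\clk}{\operatorname{clk}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qend}{q_{\mathrm{end}}}

\title{Planning Against Learning in Rank-1 Games\\ Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
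A player who knows how an opponent learns can choose early actions for their effect on later responses. Against Replicator Dynamics, this planning problem is convex in zero-sum games. Overman recently proved that its value is NP-hard to approximate within additive error $1/10$ in bimatrix games with $\rank(A+B)=1$.

We show that the problem is PSPACE-complete, with the largest possible linear gap. For rank-one games with payoffs in $[0,1]$ and a horizon $T$ written in binary, it is PSPACE-complete to distinguish optimal reward at least $(1-\eps)T$ from optimal reward at most $\eps T$, for every fixed $\eps\in(0,1/2)$. With payoffs in $[-1,1]$, approximation within $T^{1-\eps}$ remains PSPACE-hard when both players have a constant number of actions. For polynomial horizons, the gap between $(1-\eps)T$ and $\eps T$ is NP-hard, even for constant strategies. All three bounds on the optimal value extend to discrete-time Multiplicative Weights Update. These results answer Overman's questions about fixed-parameter tractability and about discrete time.
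\end{abstract}

\section{Introduction}

A learning algorithm responds predictably to its history, and an opponent who knows the algorithm can choose that history. The resulting optimal control problem arises in repeated auctions \citep{bmsw} and in general repeated games \citep{dss}. We ask how hard it is to estimate what such an opponent can earn.

We work in the model of Assos, Dagan, and Daskalakis \citep{add}. An \emph{optimizer} with payoff matrix $A$ plays for time $T$ against a \emph{learner} with payoff matrix $B$. The learner runs Replicator Dynamics, the continuous-time form of Multiplicative Weights Update (MWU). They solved the case $A+B=0$ by convex optimization and proposed
\[
    \rank(A+B)=1
\]
as the next case to study. Nash equilibria of these games can be found in polynomial time \citep{adsul}.

Overman \citep{overman} proved that planning in rank-one games is nevertheless NP-hard, with additive error $1/10$. That theorem leaves room for several kinds of tractability. Its gap vanishes relative to the horizon once payoffs are normalized, so the average reward might still be approximable to any fixed accuracy. Its hard instances are nearly solved by constant strategies, so a high value might always have a short certificate. Its action sets grow with the input, and Overman asks whether the problem is fixed-parameter tractable in the number of learner actions or in the dimension of the learner's state. We rule out all three possibilities under standard assumptions.

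\subsection{Our contributions}

Our main result identifies the complexity of the problem. As in \citep[Theorem~5.1]{overman}, the data are rational numbers written in binary, the learning rate is one, and the learner starts from the uniform distribution.

\begin{theorem}[Informal]
The optimizer's value can be approximated to any given accuracy in polynomial space. For every fixed $\eps\in(0,1/2)$, the following tasks are PSPACE-hard in games with $\rank(A+B)=1$.
\begin{enumerate}
\item[(a)] Distinguishing value at least $(1-\eps)T$ from value at most $\eps T$, with payoffs in $[0,1]$.
\item[(b)] Approximating the value within $T^{1-\eps}$, with payoffs in $[-1,1]$, when the numbers of actions of both players are absolute constants.
\end{enumerate}
\end{theorem}

Part (a), Theorem~\ref{thm:main}, raises the hardness in \citep{overman} from NP to PSPACE and the error from $1/10$ to $(1/2-\eps)T$. Both are best possible: polynomial space suffices for games of every rank, and the estimate $T/2$ always has error at most $T/2$. Part (b), Theorem~\ref{thm:fixed}, excludes fixed-parameter tractability in either of Overman's parameters unless $\mathsf P=\mathsf{PSPACE}$.

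Both parts use exponentially long horizons or, equivalently, payoffs with polynomially many bits on the unit horizon. Overman's result also covers polynomial horizons and constant strategies. In that setting we prove NP-hardness with the full gap of part (a) (Proposition~\ref{prop:np}). Finally, Corollary~\ref{cor:mwu} transfers the results to MWU with learning rate $1/\sqrt T$, whose complexity in rank-one games was also left open in \citep{overman}.

\subsection{Related work}

\paragraph{Hardness of strategizing against learners.}
The closest work is \citep{overman}, which reduces from \textsc{Clique} through the Motzkin--Straus program. We use its decomposition of the reward, but our reductions are different. For games of unrestricted rank, \citet{add} proved NP-hardness with constant additive error against a learner who best responds to the history. \citet{adr} obtained error $cT$ against MWU for a small constant $c>0$. \citet{sv} extended this to mixed play and to a broad class of mean-based learners, by a reduction from independent set. \citet{abcd} proved NP-hardness within any constant factor against empirical risk minimization, even in zero-sum games. These four papers prove NP-hardness in discrete time. The reductions in \citep{adr,sv} include learner actions that take over when the optimizer breaks a constraint, and the walls of Section~\ref{sec:logits} are a version of that device.

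\paragraph{The rank of a game.}
\citet{kt} proposed classifying games by $\rank(A+B)$ and gave approximation algorithms for equilibria at each fixed rank. At rank one, exact equilibria are computable in polynomial time \citep{adsul}, and approximate equilibria can be learned efficiently \citep{pp}. For planning, our results show that rank one is already as hard as arbitrary rank.

\paragraph{Proof systems and simulation of machines.}
Part (a) starts from $\mathsf{IP}=\mathsf{PSPACE}$ \citep{shamir}. Such proof systems have long been used for PSPACE-hardness of approximation; see \citep{cfls}. Our test for Boolean vectors adapts the tensor consistency test of \citet{almss} and the matrix lifting of \citet{ls}. Part (b) simulates a counter machine \citep{minsky} by motion through polyhedral regions, in the spirit of \citet{amp}. In our setting the optimizer may play any action at any time, so each simulation has to be enforced through a rank-one reward.

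\section{Model and preliminaries}

Let $A,B\in\R^{n\times m}$, and let $\Delta_n$ be the set of probability vectors in $\R^n$. A strategy of the optimizer is a measurable map $x:[0,T]\to\Delta_n$, with cumulative play $z(t)=\int_0^t x(s)\dd s$. At learning rate $\eta$, the learner plays $y(z(t))$ at time $t$, where
\begin{equation}
    y_j(z)=\frac{\exp(\eta(B^\top z)_j)}{\sum_{k=1}^m\exp(\eta(B^\top z)_k)}.
\end{equation}
The reward of $x$ and the value of the game are
\begin{equation}
    R(x)=\int_0^T x(t)^\top A\,y(z(t))\dd t,
    \qquad
    R^*(T,A,B)=\sup_x R(x).
\end{equation}
We take $\eta=1$ except in the appendix. The game has \emph{rank one} if $A+B=uv^\top$ for nonzero vectors $u,v$.

A change of time variable shows that $R^*/T$ depends on $\eta$ and $T$ only through $\eta T$, and that
\begin{equation}
    R^*(cT,A/c,B/c)=R^*(T,A,B)\qquad(c>0).
    \label{eq:scaling}
\end{equation}
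Taking $c=1/T$ puts any instance in the unit-horizon form of \citep[Theorem~5.1]{overman}.

Every strategy satisfies $\one^\top z(t)=t$. We therefore also write $t$ for the linear form $\one^\top z$. All linear forms in this paper are homogeneous.

\section{From logits to rank-one games}
\label{sec:logits}

Let $\Phi(h)=\log\sum_j\e^{h_j}$. Integrating the identity $\frac{\mathrm d}{\mathrm dt}\Phi(B^\top z)=x^\top By$ gives the following formula.

\begin{proposition}[{Overman \citep[Proposition~3.1]{overman}}]
\label{prop:decomp}
If $A+B=uv^\top$, then every strategy satisfies
\[
    R(x)=\Phi(0)-\Phi(B^\top z(T))+\int_0^T\bigl(u^\top x(t)\bigr)\bigl(v^\top y(z(t))\bigr)\dd t.
\]
\end{proposition}

Our first two reductions have $u=\one$ and share a normal form. A \emph{logit system} is a list of $m$ rational linear forms in $z\in\R^n$, called logits, each marked \emph{good} or \emph{bad}. Let $Z_+(z)$ and $Z_-(z)$ be the sums of the exponentials of the good and bad logits. For a strategy $x$ on $[0,1]$, define
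\begin{equation}
    g(z)=\frac{Z_+(z)}{Z_+(z)+Z_-(z)},
    \qquad
    V(x)=\int_0^1 g(z(t))\dd t.
\end{equation}

\begin{lemma}[Normalization]
\label{lem:normal}
Suppose that the coefficients of a logit system are at most $C$ in absolute value, for an integer $C\ge1$. For any integer $T\ge4C$, one can construct in polynomial time a rank-one game $A,B\in[0,1]^{n\times m}$ with $A+B=\one v^\top$ such that
\[
    \left|R(\bar x)/T-V(x)\right|\le 2C/T
\]
for every strategy $x$ on $[0,1]$, where $\bar x(t)=x(t/T)$.
\end{lemma}

\begin{proof}
Let the logits be the coordinates of $\Gamma^\top z$, and put $\beta=2C/T$. Define $B_{ij}=(\Gamma_{ij}+C)/T\in[0,\beta]$. Let $v_j=1$ for good $j$ and $v_j=\beta$ for bad $j$, and set $A=\one v^\top-B$. The good columns of $A$ have entries in $[1-\beta,1]$, and the bad columns have entries in $[0,\beta]$. Under $\bar x$, the learner's cumulative payoff vector at time $Tt$ is $\Gamma^\top z(t)+Ct\one$. The learner thus puts mass $g(z(t))$ on good columns, and the reward rate is within $\beta$ of this mass.
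\end{proof}

The next lemma lets a logit system enforce linear inequalities.

\begin{lemma}[Walls]
\label{lem:walls}
Let $\varphi_1,\dots,\varphi_r$ be linear forms, and let $\varphi=\max_i\varphi_i$. Suppose that a system has $J$ good logits, each at most $\varphi(z)$ for all $z\ge0$. Suppose also that its bad logits include the \emph{walls} $L(\varphi_i-t)$, $1\le i\le r$, where $L\ge2$. Then, for $z\ge0$ with $t\le1$:
\begin{enumerate}
\item[(i)] if $\varphi(z)\ge2$, then $g(z)\le J\e^{2-L}$;
\item[(ii)] if $\varphi(z)\le0$, then the walls contribute at most $r\e^{-Lt}$ to $Z_-(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), the largest wall is at least $L(\varphi-1)\ge\varphi+L-2$, while $Z_+\le J\e^\varphi$. In case (ii), each wall is at most $-Lt$.
\end{proof}

\section{A maximal gap for constant play}

The learner's distribution depends on how many logits are nearly maximal. We first use this ability to count in a simple reduction, which strengthens \citep[Corollary~5.7]{overman}.

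\begin{proposition}[Polynomial horizons]
\label{prop:np}
Fix $\eps\in(0,1/2)$. For rank-one games with $A,B\in[0,1]^{n\times m}$ and $T=\poly(n,m)$, it is NP-hard to distinguish the case that some constant strategy earns at least $(1-\eps)T$ from the case that every strategy earns at most $\eps T$.
\end{proposition}

\begin{proof}
Let $H$ be a graph on $N$ vertices with independence number $\alpha$, and let $1\le\theta\le N$ be an integer. For every fixed $\eps$, it is NP-hard to distinguish $\alpha\ge\theta/\eps$ from $\alpha\le\eps\theta$ \citep{fglss,as}.

Give the optimizer an idle action and one action for each vertex $p$. Set $L=\lceil N/\eps\rceil+2$ and
\[
    \varphi_p=L(Nz_p-t),
    \qquad
    \ell_p=\varphi_p-LN\sum_{q\sim p}z_q.
\]
The good logits are the $\ell_p$. The bad logits are $\theta$ copies of zero and the walls $L(\varphi_p-t)$.

Suppose $\alpha\ge\theta/\eps$. Put constant weight $1/N$ on each vertex of a maximum independent set, and put the remaining weight on the idle action. Then $\varphi\le0$, and $\alpha$ good logits vanish. Hence $1-g\le\eps+N\e^{-Lt}$, which gives $V\ge1-2\eps$.

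Suppose $\alpha\le\eps\theta$. If $\varphi\ge2$, then $g\le N\e^{2-L}\le\eps$. Otherwise every $\ell_p$ is below $2$. Adjacent vertices satisfy $\ell_p+\ell_q\le-2Lt$, so at most $\alpha$ good logits exceed $-Lt$. Therefore
\[
    g\le(\e^2\alpha+N\e^{-Lt})/\theta\le8\eps+N\e^{-Lt},
\]
and every strategy has $V\le9\eps$. The coefficients are bounded by some $C=\poly(N)$. Apply Lemma~\ref{lem:normal} with $T=\lceil2C/\eps\rceil$, and replace $\eps$ by $\eps/10$ throughout.
\end{proof}

\section{PSPACE-hardness for general rank-one games}

We now use the order of play. The optimizer will act as the prover in an interactive proof, with the verifier's coins supplied by the passage of time.

\paragraph{Proof idea.}
The optimizer's state contains a binary clock, the prover's answers, and the wires of the verifier's circuit. Good logits dominate only when these describe an accepting computation and the clock shows the current time. Selected clock bits serve as coins, so the time average of the reward becomes an acceptance probability. We limit the speed at which each answer can change. An answer can then follow the earlier coins, which change slowly, but cannot follow the later ones.

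Two difficulties remain. First, the state is real rather than Boolean. We construct many linear tests such that a Boolean state passes $p$ of them, while any state that passes $N\ll p$ of them is almost Boolean. Second, the uniform start makes all logits homogeneous. The optimizer must supply the unit $\lambda$ in which bits are measured, and could stop the clock by inflating it. We confine $\lambda$ to a short interval. Since $\lambda$ can never decrease, the clock can then be stopped only briefly.

\subsection{Statement of the main result}

\begin{theorem}[PSPACE-completeness with maximal gap]
\label{thm:main}
Fix $\eps\in(0,1/2)$. Given a rational rank-one game $A,B\in[0,1]^{n\times m}$ with $A+B=\one v^\top$ and an integer $T$ in binary, it is PSPACE-complete to distinguish
\begin{equation}
\boxed{R^*(T,A,B)\ge(1-\eps)T\qquad\text{from}\qquad R^*(T,A,B)\le\eps T.}
\end{equation}
\end{theorem}

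Membership in PSPACE is Proposition~\ref{prop:pspace}. For hardness, we may assume that $1/\eps$ is an integer at least $100$, and it suffices to obtain the thresholds $(1-7\eps)T$ and $17\eps T$.

\subsection{The reduction}

Fix a PSPACE-complete language. We use Shamir's theorem \citep{shamir} in the following form. From an input one can compute, in polynomial time, a Boolean circuit $\mathcal V(r_1,a_1,\dots,r_k,a_k)$ on $2k$ bits. A \emph{prover} is a tuple of functions $a_i=\pi_i(r_1,\dots,r_i)$. On a yes-instance, some prover is accepted for every choice of the coins $r_1,\dots,r_k$. On a no-instance, every prover is accepted for at most an $\eps$ fraction of the choices. This is the public-coin protocol with perfect completeness, repeated sequentially and padded with dummy moves so that each message is one bit.

\paragraph{The clock.}
Let $Q$ be the least power of two with $Q\ge2k^2/\eps^2$, and let $M=Q^k$. A \emph{tick} is an integer $\ell\in\{0,\dots,M-1\}$. Write its base-$Q$ digits as $d_1,\dots,d_k$, most significant first, and let $r_i$ be the leading bit of $d_i$. Build a circuit of NAND gates that takes the binary digits of $\ell$ and the answers $a_1,\dots,a_k$ as inputs and evaluates $\mathcal V$. Let $N$ be its number of wires, including inputs. For $w\in\R^N$, put
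\[
    \clk(w)=\sum_{j<\log_2M}2^jw_{(j)},
\]
where $(j)$ is the wire carrying bit $j$ of $\ell$.

\paragraph{Parameters.}
Let $\mu=\lceil\log_2N\rceil+\eps^{-2}$. Choose an integer $K$ and a prime $p$, and define $\delta$, as follows:
\begin{equation}
    \e^{2\mu}\le K\le2\e^{2\mu},
    \qquad
    \frac{\e^\mu}{\eps}\le p\le\frac{4\e^\mu}{\eps},
    \qquad
    \delta=\frac1{200M(Np)^N}.
    \label{eq:params}
\end{equation}
For fixed $\eps$, both $K$ and $p$ are polynomial in $N$ and can be found in polynomial time. For $s\in\{1,\dots,p\}$, let $q_s\in\{0,\dots,p-1\}^N$ be the reduction of $(1,s,\dots,s^{N-1})$ modulo $p$. A \emph{test} is a pair $(s,c)$ with $c\in\{0,\dots,Np\}$. There are $J=p(Np+1)$ tests.

\paragraph{Optimizer actions.}
The optimizer controls a scalar $\lambda$, a vector $w\in\R^N$, a matrix $W\in\R^{N\times N}$, and a scalar $\sigma_{s,c}$ for each test. It has an idle action, one action that raises $\lambda$, and two actions $\xi^+,\xi^-$ for every other coordinate $\xi$. The coordinates are the linear forms
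\[
    \lambda=S_\lambda z_\lambda,
    \qquad
    \xi=S_\xi(z_{\xi^+}-z_{\xi^-}).
\]
In particular, $\lambda$ is nondecreasing under every strategy. The coordinate of $w$ that carries $a_i$ has speed
\begin{equation}
    S_i=\eps Q^i/k.
\end{equation}
All other coordinates have a common speed $S$, specified below.

\paragraph{Logits.}
Test $(s,c)$ consists of the following constraints, where $i$ ranges over all wires in \eqref{eq:T1} and $o=\operatorname{NAND}(i,j)$ ranges over all gates in \eqref{eq:T3}:
\begin{gather}
    t\le\lambda,\qquad 0\le w_i\le\lambda,\qquad W_{ii}=w_i,\label{eq:T1}\\
    q_s^\top w=c\lambda,\qquad Wq_s=cw,\label{eq:T2}\\
    \lambda-w_i\le w_o,\qquad \lambda-w_j\le w_o,\qquad w_o\le2\lambda-w_i-w_j,\qquad w_{\mathrm{output}}=\lambda,\label{eq:T3}\\
    \clk(w)\le Mt\le\clk(w)+\lambda.\label{eq:T4}
\end{gather}
Split equations into pairs of scalar inequalities, and write each inequality as $f\le0$ by moving terms to one side. Let $F_{s,c}$ consist of these forms $f$ and the zero form. The \emph{violation} of the test is $\nu_{s,c}=\max_{f\in F_{s,c}}f\ge0$. Set
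\[
    r=\sum_{s,c}|F_{s,c}|,\qquad L=r/\delta,\qquad S=dLNpM/\eps,
\]
where $d=1+N+N^2+J$ is the number of coordinates. The logits are as follows.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Logit & Mark & Multiplicity\\
\midrule
$-\sigma_{s,c}$ & good & one for each test\\
$L(Lf-\sigma_{s,c}-t)$ & bad & one for each test and each $f\in F_{s,c}$\\
$-\mu\lambda$ & bad & $K$\\
$+\mu\lambda$ & bad & $1$\\
\bottomrule
\end{tabular}
\end{center}
The second row consists of the walls for $\varphi=\max_{s,c}(L\nu_{s,c}-\sigma_{s,c})$. Lemma~\ref{lem:walls} applies because
\begin{equation}
    -\sigma_{s,c}\le\varphi-L\nu_{s,c}\le\varphi.
    \label{eq:slack}
\end{equation}

\subsection{Rewarded states encode accepting computations}

\begin{lemma}[Decoding]
\label{lem:decode}
Suppose that $z\ge0$, $\eps\le t\le1$, and $g(z)\ge\eps$. Then $|\lambda-1|\le\eps$, and the circuit has an accepting evaluation whose wire values $b\in\{0,1\}^N$ satisfy
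\begin{equation}
\boxed{\|w-b\|_\infty\le\tfrac14,\qquad |Mt-\lambda\clk(b)|\le2.}
\label{eq:decode}
\end{equation}
\end{lemma}

\begin{proof}
Since $J\e^{2-L}<\eps$, Lemma~\ref{lem:walls} gives $\varphi<2$. Say that a test \emph{passes} if its violation is at most $\delta$, and let $P$ be the number of passing tests. If any test passes, then $\lambda\ge\eps-\delta>2\delta$. By the first equation in \eqref{eq:T2}, at most one value of $c$ can then pass for each $s$. Thus $P\le p$. From \eqref{eq:params} and \eqref{eq:slack},
\[
    Z_+\le\e^2(P+J\e^{-L\delta})\le8(P+1),
    \qquad
    Z_-\ge\e^{2\mu-\mu\lambda}+\e^{\mu\lambda}\ge\e^{\mu+\mu|\lambda-1|}.
\]
The inequality $Z_+\ge\eps Z_-$ now has two consequences. First, $8(P+1)\ge\eps\e^\mu\ge16N$, so $P\ge N$. Second,
\[
    \e^{\mu|\lambda-1|}\le\frac{16p}{\eps\e^\mu}\le\frac{64}{\eps^2}\le\e^{1/\eps},
\]
so $|\lambda-1|\le1/(\eps\mu)\le\eps$.

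Let $E=\lambda W-ww^\top$. For each passing test, the vector
\[
    Eq_s=\lambda(Wq_s-cw)+(c\lambda-q_s^\top w)w
\]
has entries of absolute value at most $3\delta$. Form a matrix $U$ whose columns are the vectors $q_s$ of $N$ passing tests. Modulo $p$, this is a Vandermonde matrix with distinct nodes. Its determinant is therefore a nonzero integer, and Cramer's rule bounds the entries of $U^{-1}$ by $(N-1)!\,p^{N-1}$. Hence the entries of $E=(EU)U^{-1}$ are bounded by $3\delta(Np)^N$. Using $|W_{ii}-w_i|\le\delta$, we obtain
\[
    |w_i(\lambda-w_i)|\le5\delta(Np)^N=\frac1{40M}.
\]
One of the two factors has absolute value at least $\lambda/2\ge1/4$. Consequently there is $b\in\{0,1\}^N$ with $\|w-\lambda b\|_\infty\le1/(10M)$. This gives the first bound in \eqref{eq:decode}.

After substituting $\lambda b$ for $w$, each constraint in \eqref{eq:T3} is violated by at most $\delta+3/10<\lambda$. Both sides are integer multiples of $\lambda$, so these constraints hold exactly. Thus $b$ is an accepting evaluation. Finally, $|\clk(w)-\lambda\clk(b)|\le1/10$, and \eqref{eq:T4} gives the second bound.
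\end{proof}

\subsection{No-instances have small value}

\begin{lemma}[Soundness]
\label{lem:sound}
On a no-instance, every strategy has $V(x)\le16\eps$.
\end{lemma}

\begin{proof}
Let $\mathcal S=\{t\in[\eps,1]:g(z(t))\ge\eps\}$, and write $|\mathcal S|$ for its measure. Since $V(x)\le2\eps+|\mathcal S|$, it suffices to prove $|\mathcal S|\le14\eps$. We may assume that $\mathcal S$ is nonempty. For $t\in\mathcal S$, let $b(t)$ be the vector from Lemma~\ref{lem:decode}, and let $\ell(t)=\clk(b(t))$. The set $\mathcal S$ is compact, and $b$ is locally constant on it by \eqref{eq:decode}.

The clock $\ell(t)$ need not be monotone, so we consider its records. Let $t_1=\min\mathcal S$. Given $t_j$, put $\ell_j=\ell(t_j)$, and let $t_{j+1}$ be the first time in $\mathcal S$ at which $\ell(t)>\ell_j$, if there is one. This produces times $t_1<\dots<t_I$ and ticks $\ell_1<\dots<\ell_I$. If $t\in\mathcal S$ and $t_j$ is the latest record time with $t_j\le t$, then $\ell(t)\le\ell_j<M$. By \eqref{eq:decode} and the monotonicity of $\lambda$,
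\[
    t-t_j\le\frac4M+\lambda(t)-\lambda(t_j).
\]
When we sum over the record intervals, the increments of $\lambda$ telescope. Since $|\lambda-1|\le\eps$ on $\mathcal S$, this yields
\begin{equation}
    |\mathcal S|\le\frac{4I}{M}+2\eps.
    \label{eq:records}
\end{equation}

It remains to count the records. Associate with $\ell_j$ the answers contained in $b(t_j)$. If $a_i$ differs at two consecutive records, its coordinate moves by at least $1/2$ between them. That coordinate has total variation at most $S_i$ on $[0,1]$, so this happens at most $2S_i$ times.

An \emph{$i$-block} is an interval of $M/Q^i$ ticks that share the digits $d_1,\dots,d_i$. Call it \emph{mixed} if it contains two records with different values of $a_i$. A mixed $i$-block contains two consecutive such records, so there are at most $2S_i$ mixed $i$-blocks. The mixed blocks of all levels together contain at most
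\[
    \sum_{i=1}^k2S_i\frac{M}{Q^i}=2\eps M
\]
ticks.

On each unmixed $i$-block that contains a record, define $\hat\pi_i(d_1,\dots,d_i)$ to be the common value of $a_i$ at its records. Set $\hat\pi_i=0$ on all other $i$-blocks. Every record outside the mixed blocks is accepted with the answers $\hat\pi$. Once the nonleading bits of all $k$ digits are fixed, $\hat\pi_i$ depends only on $r_1,\dots,r_i$, so $\hat\pi$ is a prover. Summing over these choices, we see that $\hat\pi$ is accepted on at most $\eps M$ ticks. Hence $I\le3\eps M$, and \eqref{eq:records} gives $|\mathcal S|\le14\eps$.
\end{proof}

\subsection{Yes-instances have large value}

\begin{lemma}[Completeness]
\label{lem:complete}
On a yes-instance, some strategy has $V(x)\ge1-6\eps$.
\end{lemma}

\begin{proof}
Fix a prover that is always accepted. During the interval $[\ell/M,(\ell+1)/M)$, let $b$ be the evaluation of the circuit on $\ell$ and the prover's answers. Define the \emph{target} state by
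\[
    \lambda=1,\qquad w=b,\qquad W=bb^\top,\qquad \sigma_{s,c}=L\,|q_s^\top b-c|.
\]
Whenever some coordinate differs from its target, the optimizer moves the first such coordinate toward its target at full speed. Otherwise it idles. This never requires decreasing $\lambda$.

The distance traveled by a coordinate is at most the total variation of its target, including the initial jump from zero. The target of $a_i$ depends only on $d_1,\dots,d_{i-1},r_i$, so its variation is at most $2Q^{i-1}$. Every other target lies in $[0,LNp]$ and has variation at most $LNpM$. The total time spent moving is therefore at most
\[
    \sum_{i=1}^k\frac{2Q^{i-1}}{S_i}+\frac{dLNpM}{S}=\frac{2k^2}{\eps Q}+\eps\le2\eps.
\]

At the target, \eqref{eq:T1}, \eqref{eq:T3}, and \eqref{eq:T4} hold, and $\nu_{s,c}=|q_s^\top b-c|$. Thus $\varphi=0$, and for each $s$ one good logit vanishes. It follows that $Z_+\ge p$ and $Z_-\le3\e^\mu+r\e^{-Lt}$, so $1-g\le3\eps+r\e^{-Lt}$. Integrating and using $r/L=\delta\le\eps$ proves the lemma.
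\end{proof}

\subsection{Completing the reduction}

The system has polynomially many actions and logits. Its coefficients are rationals of polynomial bit length and can be computed in polynomial time. Let $C$ be an integer bound on them, and apply Lemma~\ref{lem:normal} with $T=2C/\eps$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, the resulting game has value at least $(1-7\eps)T$ on yes-instances and at most $17\eps T$ on no-instances. This proves Theorem~\ref{thm:main}.

\section{PSPACE-hardness for rank-one games of fixed size}

The preceding reduction uses separate coordinates for separate bits. We now store the whole computation in a constant number of coordinates. The notation of this section is independent of that reduction.

\paragraph{Proof idea.}
The optimizer's actions are the edges in the control graph of a fixed counter machine. Playing an edge moves a token along it. We make the graph bipartite and let $u_e=\pm1$ record which side the edge enters. The learner detects the edge on which the token lies and responds with the same sign, so full reward requires playing only actions of that sign. Actions of equal sign cannot undo one another, so any incorrect one pushes the token off its edge. The optimizer must therefore follow the machine. The endpoint term in Proposition~\ref{prop:decomp} requires the run to finish.

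\subsection{Statement of the result}

\begin{theorem}[Hardness at fixed size]
\label{thm:fixed}
There are integers $n_0,m_0$ and nonzero vectors $u\in\{\pm1\}^{n_0}$ and $v\in\{0,\pm1\}^{m_0}$ with the following property. For every fixed $\eps\in(0,1)$, it is PSPACE-hard to approximate $R^*(T,A,B)$ within additive error $T^{1-\eps}$, given an integer $T$ in binary and rational matrices $A,B\in[-1,1]^{n_0\times m_0}$ with $A+B=\frac13uv^\top$.
\end{theorem}

\subsection{The reduction}

A counter machine can simulate a Turing machine by storing the two halves of the tape as integers \citep{minsky}. The cost of one simulated step is exponential in the space used. Hence some fixed deterministic counter machine decides a PSPACE-complete set of binary integers $X\ge1$ in $2^{\poly(\log X)}$ steps, starting with counters $(X,0,\dots,0)$.

Represent this machine by a directed graph with edge set $E$. Each edge $e$ adds a vector $\Delta_e$ with entries in $\{0,\pm1\}$ to the counters. It may carry one guard, either ``counter $i$ is zero'' or ``counter $i$ is positive,'' in which case $\Delta_e=0$. At most one edge is enabled in any configuration, and the counters stay nonnegative along the run.

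Add a new start node $\qin$ with no incoming edge, and add an unguarded edge from the accepting node to a new node $\qend$. Then subdivide every edge into four, keeping its guard and update on the first piece. The underlying undirected graph is now simple and bipartite. Let $e_*$ be the unique edge at $\qend$. We can compute an integer $D\ge X$ of polynomial bit length such that:
\begin{itemize}
\item on a yes-instance, the run has fewer than $D$ steps and ends by traversing $e_*$;
\item on a no-instance, the run never reaches an endpoint of $e_*$.
\end{itemize}
Fix an integer $\kappa>\max\{4,1/\eps\}$, and set
\begin{equation}
    \gamma=D^{-3},\qquad \delta=D^{-\kappa},\qquad T=\delta^{-3}.
\end{equation}
Constants in $O(\cdot)$ depend only on the fixed machine. By increasing $D$, we may assume that it exceeds any given constant.

\paragraph{Optimizer actions.}
The actions are the edges and one additional action $0$. Call the side of the bipartition that contains $\qin$ positive. Let $u_0=1$. Let $u_e=1$ if the head of $e$ is on the positive side, and $u_e=-1$ otherwise. Writing $\chi_q$ for the unit vector at node $q$, define the token and counter vectors
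\begin{equation}
    s(z)=z_0\chi_{\qin}+\sum_{e\in E}z_e\bigl(\chi_{\operatorname{head}e}-\chi_{\operatorname{tail}e}\bigr),
    \qquad
    c(z)=z_0(X,0,\dots,0)+\sum_{e\in E}z_e\Delta_e.
\end{equation}
Then $\sum_qs_q=z_0$, and each $s_q$ is $1$-Lipschitz in time. Two actions of the same sign never move a coordinate $s_q$ in opposite directions.

\paragraph{Regions.}
Each action $b$ has a region $P_b\subseteq\{z\ge0:t>0\}$. The region $P_0$ is defined by $\sum_ez_e\le\delta t$. For an edge $e$, the region $P_e$ is defined by
\begin{equation}
    s_q\ge3\delta t\ \text{ at both endpoints $q$ of $e$},
    \qquad
    |s_q|\le\delta t\ \text{ at all other nodes $q$},
    \label{eq:region}
\end{equation}
together with $c_i\le z_0/2$ if $e$ requires counter $i$ to be zero, or $c_i\ge z_0/2$ if $e$ requires it to be positive. The regions are pairwise disjoint. Indeed, distinct edges have distinct sets of endpoints, and on $P_0$ the head of every edge has $s_q\le\delta t$.

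List all the defining inequalities as $f_1\ge0,\dots,f_k\ge0$. Here $k$ is a constant, and the $f_i$ are linear forms with coefficients $O(D)$. Also let
\[
    f_0(z)=t/D-z_{e_*}.
\]

\paragraph{Learner actions.}
The actions are the strings $\omega=(\omega_0,\dots,\omega_k)\in\{0,1\}^{k+1}$. Say that $\omega$ \emph{selects} $b$ if $\omega_i=1$ for every inequality $f_i\ge0$ in the definition of $P_b$. Set $v_\omega=u_b$ if $\omega$ selects exactly one action $b$, and set $v_\omega=0$ otherwise. The vectors $u$ and $v$ are nonzero and depend only on the machine. Define the game by
\begin{equation}
    (B^\top z)_\omega=\omega_0f_0(z)+\delta\sum_{i=1}^k\omega_if_i(z),
    \qquad
    A=uv^\top-B.
\end{equation}
All entries of $A$ and $B$ lie in $[-3,3]$.

\subsection{The learner reads the inequalities}

Rescale time and cumulative play by $1/T$, so that $t\in[0,1]$ and the learner's logits are $TB^\top z$. These logits are additive in the bits of $\omega$. The bits are therefore independent under the learner's distribution $y$, and
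\begin{equation}
    \Pr[\omega_i=1]=\frac1{1+\exp(-f_i(z)/\delta^2)}\qquad(1\le i\le k).
    \label{eq:bits}
\end{equation}
The partition function factors in the same way:
\[
    \frac{\Phi(TB^\top z)}T=\frac{\log(1+\e^{Tf_0})}T+\sum_{i=1}^k\frac{\log(1+\e^{T\delta f_i})}T=\max\{f_0,0\}+O(D\delta).
\]
Proposition~\ref{prop:decomp} thus gives
\begin{equation}
\boxed{1-\frac{R}{T}=\max\{f_0(z(1)),0\}+\int_0^1\bigl(1-(u^\top x)(v^\top y)\bigr)\dd t+O(D\delta).}
\label{eq:deficit}
\end{equation}
The integrand is nonnegative.

\begin{lemma}[Following the run]
\label{lem:run}
On a yes-instance, $R^*\ge(1-\gamma/2)T$.
\end{lemma}

\begin{proof}
Suppose that the run has $\ell<D$ steps, and let $a=1/(\ell+1)\ge1/D$. Play action $0$ for time $a$, and then play each edge of the run for time $a$. At the end, $f_0=1/D-a\le0$.

Consider a time at distance at least $4\delta$ from both ends of its block, and let $b$ be the action being played. Every inequality of $P_b$ holds with slack at least $\delta t$. For a guard, this is because $c/a$ equals the true counter vector, so the slack is at least $a/2$. Every other region has an inequality that fails by at least $\delta t$: any other edge has an endpoint with $s_q=0$, and $\sum_ez_e\ge4\delta$ if $b\ne0$. By \eqref{eq:bits}, $v_\omega=u_b$ with probability at least $1-k\e^{-t/\delta}$.

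The excluded times have measure $O(D\delta)$. Hence the right side of \eqref{eq:deficit} is $O(D\delta)$, which is at most $\gamma/2$.
\end{proof}

\subsection{Nearly optimal play follows the machine}

Fix a strategy with reward at least $(1-\gamma)T$. We will show that $X$ is a yes-instance.

Let $\bar v(z)=u_b$ on $P_b$, and let $\bar v(z)=0$ outside the regions. By \eqref{eq:bits}, with probability at least $2^{-k}$ the bits $\omega_1,\dots,\omega_k$ all equal the truth values of their inequalities. In that event, $v_\omega=\bar v(z)$. Since $1-(u^\top x)v_\omega\ge0$ for every $\omega$, equation \eqref{eq:deficit} implies
\begin{equation}
    \int_0^1\bigl(1-(u^\top x)\,\bar v(z)\bigr)\dd t=O(\gamma),
    \qquad
    z_{e_*}(1)\ge\frac1D-O(\gamma).
    \label{eq:loss}
\end{equation}
Call the integral of $1-(u^\top x)\bar v(z)$ over an interval the \emph{loss} on that interval. The integrand equals $1$ outside the regions. On $P_b$, it is twice the weight on actions of sign $-u_b$.

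Let $t_0=\sup(\{\delta\}\cup\{t:z(t)\in P_0\})$, so that $\sum_ez_e(t_0)\le\delta$. Some region $P_e$ with $e\in E$ is visited during $[t_0,1]$. Otherwise $1-t_0=O(\gamma)$, and then $z_{e_*}(1)=O(\gamma)$, contrary to \eqref{eq:loss}. Let $t_1\ge t_0$ be the first such time, with $z(t_1)\in P_{e_1}$. Then $t_1-t_0=O(\gamma)$, and hence
\begin{equation}
    \sum_{e\in E}z_e(t_1)=O(\gamma).
    \label{eq:start}
\end{equation}

Given $t_j$ and $e_j$, let $t_{j+1}$ be the first later time at which the path lies in a region $P_{e_{j+1}}$ with $e_{j+1}\ne e_j$. If there is none, put $J=j$ and $t_{J+1}=1$. \emph{Phase $j$} is the interval $[t_j,t_{j+1}]$. Let $t_j'$ be the last time in this phase at which the path lies in $P_{e_j}$.

If phase $j$ is not the last, then $e_{j+1}$ has an endpoint $q$ that is not on $e_j$. Applying \eqref{eq:region} to $s_q$ gives
\[
    \text{loss on phase }j\ \ge\ t_{j+1}-t_j'\ \ge\ 2\delta t_{j+1}\ \ge\ 2\delta^2.
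\]
In particular, there are finitely many phases. Put $\Lambda_0=\gamma$, and for $1\le j\le J$ let $\Lambda_j$ be the loss on phase $j$ plus $\delta t_{j+1}$. The last display and \eqref{eq:loss} imply
\begin{equation}
    \sum_{j=0}^J\Lambda_j=O(\gamma).
    \label{eq:sum}
\end{equation}

\begin{lemma}[Phases are nearly pure]
\label{lem:pure}
During phase $j$, the total play of actions other than $e_j$ is $O(\Lambda_j)$.
\end{lemma}

\begin{proof}
The play of actions of sign $-u_{e_j}$ is at most $\Lambda_j$, and so is the time after $t_j'$. Let $b\ne e_j$ have the same sign as $e_j$. Then $b$ moves a coordinate $s_q$ for which $q$ is not an endpoint of $e_j$. If $b$ is an edge, this holds because the graph is simple. If $b=0$, take $q=\qin$, which lies on no positive edge.

At both $t_j$ and $t_j'$ we have $|s_q|\le\delta t_{j+1}$. Only actions of the opposite sign can offset the effect of $b$ on $s_q$. Thus the play of $b$ during $[t_j,t_j']$ is at most $2\delta t_{j+1}+\Lambda_j\le3\Lambda_j$. Sum over the constantly many actions $b$.
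\end{proof}

Let $a=z_0(t_1)$. By Lemma~\ref{lem:pure} and \eqref{eq:sum}, $z_0=a+O(\gamma)$ throughout $[t_1,1]$. Moreover, some phase has $e_j=e_*$, since otherwise $z_{e_*}(1)=O(\gamma)$. At time $t_J'=1-O(\gamma)$, all coordinates of $s$ are at least $-\delta$ and their sum is $z_0$. As $s_{\qend}=z_{e_*}$, it follows that $z_{e_*}(1)\le a+O(\gamma)$. With \eqref{eq:loss}, this gives
\begin{equation}
    a\ge\frac1{2D}.
    \label{eq:unit}
\end{equation}

\begin{lemma}[Recovering the run]
\label{lem:recover}
The machine accepts $X$.
\end{lemma}

\begin{proof}
We first locate the token at the start of each phase. For $2\le j\le J$, every node $q$ not on $e_j$ has $|s_q(t_j)|\le\delta t_j\le\Lambda_{j-1}$. Every node $q$ not on $e_{j-1}$ has
\[
    |s_q(t_j)|\le\delta t_j+(t_j-t_{j-1}')\le\Lambda_{j-1}.
\]
The coordinates of $s(t_j)$ sum to $a+O(\gamma)$. By \eqref{eq:unit}, the edges $e_{j-1}$ and $e_j$ must therefore share an endpoint $q_j$, which is unique because the graph is simple. For $j=1$, put $q_1=\qin$; this is an endpoint of $e_1$ by \eqref{eq:start} and \eqref{eq:unit}. In all cases,
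\begin{equation}
    s_{q_j}(t_j)=a+O(\gamma),
    \qquad
    |s_q(t_j)|=O(\Lambda_{j-1})\quad(q\ne q_j).
    \label{eq:token}
\end{equation}

For $j<J$, let $\tau_j$ be the play of $e_j$ during phase $j$. Lemma~\ref{lem:pure} gives
\[
    s(t_{j+1})-s(t_j)=\tau_j\bigl(\chi_{\operatorname{head}e_j}-\chi_{\operatorname{tail}e_j}\bigr)+O(\Lambda_j).
\]
Both $q_j$ and $q_{j+1}$ are endpoints of $e_j$. If they coincide, then \eqref{eq:token} at the other endpoint shows that $\tau_j=O(\Lambda_{j-1}+\Lambda_j)$. By \eqref{eq:sum}, these values of $\tau_j$ sum to $O(\gamma)$. If they differ, call the phase \emph{full}. In a full phase, $s_{q_{j+1}}$ increases by $a+O(\gamma)$. Hence $e_j$ is directed from $q_j$ to $q_{j+1}$, and $\tau_j=a+O(\gamma)$. By \eqref{eq:unit}, there are $O(D)$ full phases.

The edges of the full phases before phase $j$ thus form a directed walk from $\qin$ to $q_j$. If this walk uses edge $e$ exactly $N_e$ times, then $z_e(t_j)=aN_e+O(D\gamma)$. Since $X\le D$,
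\begin{equation}
    \frac{c(z(t_j))}{a}=(X,0,\dots,0)+\sum_eN_e\Delta_e+O(D^2\gamma),
    \qquad
    \frac{z_0(t_j)}a=1+O(D\gamma).
    \label{eq:counters}
\end{equation}
Both errors are below $1/4$, because $\gamma=D^{-3}$.

We show by induction on $j$ that this walk is an initial segment of the machine's run. For $j=1$ it is empty. If the claim holds for $j$, the main term for $c/a$ in \eqref{eq:counters} is the true counter vector, whose entries are nonnegative integers. Since $z(t_j)\in P_{e_j}$, this vector satisfies the guard of $e_j$. If phase $j$ is full, then $e_j$ is enabled and is therefore the next step of the run. Otherwise the walk does not change.

Finally, choose $j$ with $e_j=e_*$. The run reaches the endpoint $q_j$ of $e_*$, so $X$ is a yes-instance.
\end{proof}

\subsection{Completing the reduction}

By Lemmas~\ref{lem:run} and~\ref{lem:recover}, the value is at least $(1-\gamma/2)T$ on yes-instances and at most $(1-\gamma)T$ on no-instances. The gap is $\gamma T/2=T^{1-1/\kappa}/2$. Replace $(T,A,B)$ by $(3T,A/3,B/3)$, which preserves the value by \eqref{eq:scaling} and puts all payoffs in $[-1,1]$. Since $1/\kappa<\eps$, the gap exceeds $2(3T)^{1-\eps}$ for large $D$. All the data can be computed in time polynomial in $\log X$. This proves Theorem~\ref{thm:fixed}.

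\section{Discussion and open questions}

The table summarizes the complexity of approximating the value against Replicator Dynamics.
\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Games & Horizon & Additive error & Status\\
\midrule
Zero-sum & any & any & convex optimization \citep{add}\\
Rank one, payoffs in $[0,1]$ & polynomial & $1/10$ & NP-hard \citep{overman}\\
Rank one, payoffs in $[0,1]$ & polynomial & $(1/2-\eps)T$ & NP-hard\\
Rank one, payoffs in $[0,1]$ & binary & $(1/2-\eps)T$ & PSPACE-complete\\
Rank one, fixed size, payoffs in $[-1,1]$ & binary & $T^{1-\eps}$ & PSPACE-complete\\
Arbitrary & binary & any & in PSPACE\\
\bottomrule
\end{tabular}
\end{center}

Unless $\mathsf{NP}=\mathsf{PSPACE}$, a learner can thus be almost fully exploitable in a rank-one game without any short, efficiently checkable certificate of that fact. The learner's state in Theorem~\ref{thm:fixed} has bounded dimension, so bounding both the rank and this dimension does not restore tractability.

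We leave three questions open.
\begin{enumerate}
\item How small can $m_0$ be in Theorem~\ref{thm:fixed}? Our constant is large, and Overman's question about exactly three learner actions is not settled here.
\item Is the fixed-size problem hard when $u=\one$? Our simulation relies on $u$ taking both signs.
\item For games of fixed size and fixed $\eps$, can the value be approximated within $\eps T$ in polynomial time?
\end{enumerate}

\appendix
\section{Appendix}

\subsection{Comparison with discrete time}

For an integer horizon $T$, the reward of a sequence $x_0,\dots,x_{T-1}\in\Delta_n$ against MWU is
\[
    \sum_{t=0}^{T-1}x_t^\top A\,y(z_t),\qquad z_t=\sum_{s<t}x_s.
\]
The next lemma uses a standard rounding of cumulative play; see \citep{sv} for a related use.

\begin{lemma}[Discretization]
\label{lem:disc}
Let $A,B\in[-1,1]^{n\times m}$. At any learning rate $\eta$, the optimal rewards against MWU over mixed sequences and over pure sequences are both within $10n(1+\eta T)$ of $R^*(T,A,B)$.
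\end{lemma}

\begin{proof}
Differentiating $y$ gives $\|y(z)-y(z')\|_1\le2\eta\|z-z'\|_1$. Passing from a strategy $x$ to the sequence $x_t=\int_t^{t+1}x(s)\dd s$ therefore changes the reward by at most $2\eta T$. Every mixed sequence arises in this way.

Given a mixed sequence, build a pure sequence $x'$ with cumulative play $z'$ by choosing, in round $t$, an action $i$ that maximizes $z_{t+1,i}-z'_{t,i}$. These numbers sum to one, so the largest is positive. By induction, every entry of $d_t=z_t-z_t'$ exceeds $-1$. The entries sum to zero, so $\|d_t\|_1\le2n$. The difference between the two rewards is
\[
    \sum_t(d_{t+1}-d_t)^\top A\,y(z_t)+\sum_t(x_t')^\top A\bigl(y(z_t)-y(z_t')\bigr).
\]
Summation by parts bounds the first sum by $2n+4n\eta T$ in absolute value. The second is bounded by $4n\eta T$. Adding the errors proves the lemma.
\end{proof}

\subsection{Approximation in polynomial space}

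\begin{proposition}[Upper bound]
\label{prop:pspace}
Given rational matrices $A,B$ and positive rationals $T,\eta,\eps$ in binary, one can approximate $R^*(T,A,B)$ within $\eps$ in polynomial space.
\end{proposition}

\begin{proof}
Let $C\ge1$ be an integer bound on the absolute values of the payoffs. For any $T'$, the quantity $R^*(T,A,B)/(CT)$ is the value per unit time of $(A/C,B/C)$ with horizon $T'$ and learning rate $C\eta T/T'$. Take
\[
    T'=\left\lceil 20n(1+C\eta T)\,CT/\eps\right\rceil.
\]
By Lemma~\ref{lem:disc}, the best average reward of a pure sequence is within $\eps/(2CT)$ of this quantity.

A nondeterministic machine can guess such a sequence one action at a time. It stores only the action counts and a running total, and it evaluates each round's reward to accuracy $\eps/(4CT)$ on a fixed dyadic grid. This takes polynomial space. Savitch's theorem \citep{savitch} and binary search then find the largest achievable total in deterministic polynomial space.
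\end{proof}

\subsection{Hardness against Multiplicative Weights Update}

\begin{corollary}[Discrete time]
\label{cor:mwu}
The hardness results for the optimal value in Proposition~\ref{prop:np} and Theorems~\ref{thm:main} and~\ref{thm:fixed} hold against MWU with $\eta=1/\sqrt T$, whether the optimizer uses pure or mixed sequences.
\end{corollary}

\begin{proof}
Take a hard instance with horizon $T_0$ and learning rate one. Keep its matrices, and set $T=T_0^2$ and $\eta=1/T_0$. The continuous-time value per unit time does not change. By Lemma~\ref{lem:disc}, the discrete-time values per round differ from it by at most $20n/T_0$.

In Proposition~\ref{prop:np} and Theorem~\ref{thm:main}, Lemma~\ref{lem:normal} allows us to take $T_0\ge20n/\eps$, and the additional error is absorbed by decreasing $\eps$. In Theorem~\ref{thm:fixed}, $n$ is constant and the gap per unit time is $\Omega(T_0^{-1/\kappa})$. The discrete-time gap is therefore $\Omega(T^{1-1/(2\kappa)})$, which exceeds $2T^{1-\eps}$ for large $D$.
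\end{proof}

\end{document}
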